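# Generating random states modulo any compact symmetry group in logarithmically many steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bures measure is the Riemannian volume on the quotient of a sphere of purifications by a unitary group. We give an algorithm for the corresponding measure on the quotient of a sphere by any compact group of isometries, and of $U(N)$ by any closed group of left and right multiplications. One step draws a Gaussian vector perpendicular to the orbit and rotates by random phases. After $t$ steps the relative entropy to the target is at most $k(2/3)^t$, where $k$ is the dimension of a generic orbit. For representations of real type the same bound holds for Gaussian ensembles with a penalty of any strength on the generalised purity. We also obtain a randomised approximation of the volume of a spherical quotient, and hence of the leading coefficient of its Hilbert series of invariants. It takes polynomially many real operations when the generators are integer matrices and the volume of the group modulo its generic stabiliser is given.

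## 1. Introduction

Numerical work with random quantum states needs a measure and a way to draw from it. For density matrices of size $N$ a standard choice is the Bures measure [1, 2], which often serves as a prior in Bayesian estimation. Osipov, Sommers and Życzkowski [3] showed that it is the law of

$$
\rho=\frac{(1+U)AA^\dagger(1+U^\dagger)}{{\rm Tr}\,(1+U)AA^\dagger(1+U^\dagger)},\tag{1}
$$

where $A$ is a complex Ginibre matrix and $U$ is an independent Haar unitary.

By Uhlmann's theorem [4], the Bures geometry is that of a quotient. One takes the unit sphere of matrices $A$ and identifies $A$ with $AV$ for every unitary $V$. The same construction gives a natural uniform measure whenever a group of transformations is regarded as irrelevant. Examples are states modulo local unitaries, gates modulo local operations, tensors modulo a unitary gauge group and Kendall's spaces of shapes [5].

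Such a measure is not obtained by drawing a uniform point and passing to its orbit, since this weights each orbit by its size. For density matrices that procedure gives the Hilbert–Schmidt measure. Formula (1) removes the bias for one particular action, and later matrix models treat other particular ensembles [6, 7, 8]. The general bounds for geodesic random walks in [9, 10] depend on an upper bound for the curvature. An orbit space has singular points, near which the curvature is usually unbounded. We know of no earlier polynomial-time method covering all quotients of spheres.

This work gives such a method. Let a compact group $G$ act by orthogonal matrices on a Euclidean space, not transitively on its unit sphere, and let $\xi_1,\xi_2,\dots$ span its Lie algebra.

a) Draw a uniform unit vector $x$.

b) Draw a standard Gaussian vector and project it onto the orthogonal complement of $x,\xi_1x,\xi_2x,\dots$. Call the result $p$.

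c) Draw a uniform angle $\theta$ and replace $x$ by

$$
x\cos\theta+\frac{p}{|p|}\sin\theta .\tag{2}
$$

Let $q_t$ be the law of $x$ after $t$ repetitions of b) and c). Let $\mu_\infty$ be the invariant probability measure which projects to the normalised volume of the orbit space. We prove that the relative entropy satisfies

$$
D(q_t\|\mu_\infty)\le k\,(2/3)^t,\tag{3}
$$

where $k\le\dim G$ is the dimension of a generic orbit. No other feature of the action enters. For $k=10^6$, an error of $10^{-6}$ in total variation is guaranteed after 104 steps, each of which is one least squares problem.

The proof uses an idea of Lu [12]: compare the distribution of velocities with a Gaussian built from the derivative of an optimal transport map. This idea was developed for log-concave targets in $\mathbb R^n$ in [13, 14, 15]. In flat space and without a group, our inequality (18) is a stationary form of those estimates. For the trivial group the walk (2) was shown to contract at a dimension-free rate in Wasserstein distance in [11].

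In our problem the density blows up on singular orbits, and the velocity is confined to a subspace which depends on the position. We show that the equivariance of the transport map, together with a determinant inequality, controls both effects with no loss in the constant. The motion itself is an explicit rotation, so no differential equation has to be discretised.

Section 2 defines the measures and section 3 states the main theorem, which is proved in section 4. Section 5 applies it to states, gates and tensors. In section 6 we approximate the generating function of purity and the volume of an orbit space. Two lemmas and some auxiliary facts are proved in the appendices.

## 2. Ensembles on orbit spaces

Let $X$ be a connected Riemannian manifold of dimension $n$ with a potential $W$, of one of two types:

- **(C)** $X$ is compact, without boundary and of non-negative sectional curvature, and $W=0$.
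- **(E)** $X=\mathbb R^n$ and $W(x)=|x|^2/2$.

Spheres and unitary groups are of type (C). Let $\mu_0$ be the probability measure proportional to $e^{-W}{\rm vol}$.

A compact Lie group $G$ acts on $X$ by isometries, which are linear in case (E). Fix an Ad-invariant scalar product on its Lie algebra $\mathfrak g$ and define

$$
K_x:\mathfrak g\to T_xX,\qquad K_x\xi=\frac{d}{ds}\Big|_{s=0}e^{s\xi}x .
$$

Let $k$ be the largest rank of $K_x$ and put $m=n-k$. We assume $k,m\ge1$, since otherwise there is no bias to remove. Write $\kappa_1\ge\dots\ge\kappa_k$ for the $k$ largest eigenvalues of $K_x^TK_x$, and set

$$
J(x)=(\kappa_1\cdots\kappa_k)^{1/2}.
$$

By the principal orbit theorem [16], on an open set of full measure all stabilisers are conjugate to one subgroup $G_*$. There the orbit of $x$ has volume $J(x)\,{\rm vol}(G/G_*)$, and the quotient map is a Riemannian submersion. Hence $J^{-1}{\rm vol}$ projects to ${\rm vol}(G/G_*)$ times the Riemannian volume of $X/G$.

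We connect this measure to $\mu_0$ by the family

$$
\mu_\beta=Z_\beta^{-1}\,j_\beta^{-1/2}\,\mu_0,\qquad
j_\beta(x)=\det(1+\beta K_x^TK_x)\quad(0\le\beta<\infty),\qquad j_\infty=J^2,\tag{4}
$$

where $Z_\beta$ is the normalisation constant. In case (C), $\mu_\infty$ represents the uniform measure on $X/G$. In case (E), $J$ is homogeneous of degree $k$. Thus under $\mu_\infty$ the direction $x/|x|$ represents the uniform measure on $S^{n-1}/G$, and $|x|^2$ has the $\chi^2$ law with $m$ degrees of freedom.

As $\beta\to\infty$, the function $\beta^{k/2}j_\beta^{-1/2}$ increases to $J^{-1}$. We check in section 4, using only finite $\beta$, that $Z_\infty<\infty$. Consequently $\mu_\beta\to\mu_\infty$ in total variation.

As an example, let $U(N)$ act on complex $N\times N$ matrices $A$ from the right. If $\lambda_i$ are the eigenvalues of $AA^\dagger$, then $J^2\propto\prod_{i,j}(\lambda_i+\lambda_j)$, so

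$$
J^{-1}\propto\prod_i\lambda_i^{-1/2}\prod_{i<j}(\lambda_i+\lambda_j)^{-1}.
$$

This is the density of the Bures measure with respect to the Hilbert–Schmidt measure [1].

## 3. Generating random orbits

Let $\gamma_x$ be the centred Gaussian law on $T_xX$ with covariance

$$
\Sigma_x=(1+\beta K_xK_x^T)^{-1}.\tag{5}
$$

For $\beta=\infty$ this means the orthogonal projector onto the normal space of the orbit. A sample from $\gamma_x$ costs one linear system. For finite $\beta$ one can take $\Sigma_x(v+\sqrt\beta K_x\eta)$, with independent standard Gaussian $v\in T_xX$ and $\eta\in\mathfrak g$.

Define the measure $\Lambda_\beta(dx,dp)=\mu_\beta(dx)\gamma_x(dp)$ on the tangent bundle $TX$. For finite $\beta$ the determinants cancel, and

$$
\Lambda_\beta=Z_\beta^{-1}\exp\Big(-\frac\beta2|K_x^Tp|^2\Big)\Lambda_0 .\tag{6}
$$

Since $\mu_\beta\to\mu_\infty$ in total variation and $\Sigma_x$ converges for each $x$, we have $\Lambda_\beta\to\Lambda_\infty$ weakly.

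By *the flow* we mean the geodesic flow in case (C), and the rotation $x_s=x\cos s+p\sin s$, $p_s=\dot x_s$ in case (E). It preserves $\Lambda_0$ by Liouville's theorem and $K_x^Tp$ by Noether's theorem. It therefore preserves every $\Lambda_\beta$, including the weak limit $\Lambda_\infty$. Geometrically, $\beta$ is the parameter of Cheeger's deformation of the metric [17], and solving the motion on $X/G$ by lifting it to $X$ is the projection method of [18].

An *averaging kernel* is a Markov kernel $\mathsf R$ on $TX$, defined $\Lambda_\beta$-almost everywhere, with three properties:

- it commutes with the action of $G$;
- it preserves $\Lambda_\beta$;
- each measure $\mathsf R((x,p),\cdot)$ is invariant under the flow.

By the ergodic theorem, the long-time average along the trajectory of $(x,p)$ is always such a kernel. One *step* $\mathsf S$ of our walk starts at $x$, draws $p$ from $\gamma_x$, applies $\mathsf R$ and keeps the new position. The step is explicit in three cases.

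1. On a sphere the time average gives (2).
2. In case (E) it gives $x\to x\cos\theta+p\sin\theta$ with uniform $\theta$.
3. Let $X=U(N)$ with the Hilbert–Schmidt metric, and let a closed subgroup $G\subset U(N)\times U(N)$ act by $U\mapsto V_1UV_2^\dagger$. Write $p=iUH$, and let $\Pi_l$ be the spectral projectors of the Hermitian matrix $H$. Take independent uniform phases $\theta_l$ and set

$$
U\to U\sum_l e^{i\theta_l}\Pi_l ,\tag{7}
$$

leaving $H$ unchanged. Appendix B shows that this is an averaging kernel.

**Theorem 1.** *Let $X$ be of type (C) or (E), let $0\le\beta\le\infty$, and let $\mathsf S$ be the step defined by any averaging kernel. For every $G$-invariant probability measure $q$ on $X$ with $D(q\|\mu_\beta)<\infty$,*

$$
D(q\mathsf S\|\mu_\beta)\le\tfrac23\,D(q\|\mu_\beta).\tag{8}
$$

*Moreover $D(\mu_0\|\mu_\beta)\le k$, so that*

$$
D(\mu_0\mathsf S^t\|\mu_\beta)\le k\,(2/3)^t .\tag{9}
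$$

By Pinsker's inequality, for $0<\varepsilon<1$ the total variation error is at most $\varepsilon$ as soon as

$$
t\ge 2.5\,\ln(k/\varepsilon^2).\tag{10}
$$

The walk comes from the derivation of (1). In the Bures example, taken in the Gaussian form (E), the vectors normal to the orbit of $A$ are $p=HA$ with $H$ Hermitian. In these coordinates

$$
\Lambda_\infty\propto \exp\big[-\tfrac12{\rm Tr}\,(1+H^2)AA^\dagger\big]\,dA\,dH .
$$

Up to scale, this is the integrand from which (1) is derived in [3]. The auxiliary matrix $H$ of that paper is thus a velocity. The flow sends $H$ to $(H\cos s-\sin s)(\cos s+H\sin s)^{-1}$, and so it acts on $U=(1-iH)(1+iH)^{-1}$ by $U\to e^{2is}U$. The Haar distribution of $U$ is special to this example, but the phase rotation exists for every orthogonal representation.

The logarithmic number of steps in (9) cannot be reduced for this walk. In case (E) with $\beta=\infty$ we have $\mathbb E|p|^2=m$, so after $t$ steps

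$$
\mathbb E|x|^2=m+k\,2^{-t}.\tag{11}
$$

Testing against multiples of $|x|^2$ in the variational formula for entropy gives $D\ge\frac m2[u-\ln(1+u)]$ with $u=k2^{-t}/m$. When $m=k$, as in the Bures example, this is at least $k4^{-t}/8$.

## 4. Derivation of the entropy bound

Throughout this section $\beta$ is finite, or $\beta=\infty$ once we have shown that $Z_\infty<\infty$. We write $\mu=\mu_\beta$ and $\Lambda=\Lambda_\beta$.

**The transport map.** Let $q=f\mu$ be a $G$-invariant probability measure with finite second moment. We use the theorems of Brenier and McCann in case (E), see [19, chapters 2 and 4], and those of McCann and of Cordero-Erausquin, McCann and Schmuckenschläger in case (C), see [20, sections 3 and 4].

They state that there is a map $T$ carrying $q$ to $\mu$ which minimises the mean squared distance, and that it is unique $q$-almost everywhere. There is also a potential $\varphi\in L^1(q)$ such that the following hold for $q$-almost every $x$, with $y=T(x)$.

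(T1) The function

$$
r_x(x')=\tfrac12d^2(x',y)-\varphi(x')-\tfrac12d^2(x,y)+\varphi(x)
$$

is non-negative, and $r_x(\exp_xv)=\frac12\langle v,Bv\rangle+o(|v|^2)$ with a positive definite operator $B=B_x$.

(T2) The point $y$ is outside the cut locus of $x$. Write $y=\exp_xw$ with $|w|=d(x,y)$, and let $Y$ be the differential of $\exp_x$ at $w$. Then $T$, on the set where it is defined, is differentiable at $x$ with differential $YB$.

(T3) The densities with respect to volume satisfy $q(x)=\mu(y)\,|\det YB|$.

Toponogov's hinge theorem for non-negative curvature [21, chapter 2] gives

$$
d(\exp_xv,y)\le|v-w|\qquad\text{for all }v\in T_xX.\tag{12}
$$

Letting $v\to w$ we find $\|Y\|\le1$.

**Use of the symmetry.** Both $q$ and $\mu$ are invariant, so $g^{-1}Tg$ is also optimal for each $g\in G$. By uniqueness and Fubini's theorem, for $q$-almost every $x$ we have $T(gx)=gT(x)$ for almost every $g$. Put $g=e^\xi$ and let $\xi\to0$ through these values. By (T2),

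$$
K_y=YBK_x .\tag{13}
$$

By (T3) and (4),

$$
\ln f(x)=W(x)-W(y)+\ln\Big[|\det YB|\,\big(j_\beta(x)/j_\beta(y)\big)^{1/2}\Big].
$$

Relation (13) allows us to apply Lemma 1 of Appendix A to the last term. The result is

$$
\ln f(x)\le W(x)-W(y)+\ln\det\big(1+\Sigma_x(B-1)\big).\tag{14}
$$

The second ingredient is Lemma 2 of Appendix A. If $\nu$ is a flow-invariant probability measure on $TX$ with marginal $q$ on $X$ and $\mathbb E_\nu|p|^2<\infty$, then

$$
\mathbb E_\nu\big[\langle p,Bp\rangle-|p|^2+W(x)-W(y)\big]\le0,\tag{15}
$$

and each term is integrable.

**The initial entropy.** Take $q=\mu_0$ and $\nu=\Lambda_0$. Then (15) reads

$$
\mathbb E_{\mu_0}\big[{\rm Tr}B-n+W(x)-W(y)\big]\le0 .
$$

Since $0\le\Sigma_x\le1$ and ${\rm Tr}\,\Sigma_x\ge n-k$, we have

$$
\ln\det\big(1+\Sigma_x(B-1)\big)\le{\rm Tr}\,\Sigma_x(B-1)\le{\rm Tr}B-n+k .
$$

Averaging (14) now gives

$$
D(\mu_0\|\mu_\beta)\le k.\tag{16}
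$$

Choose $\delta>0$ such that the set $\Omega=\{J\ge\delta\}$ has $\mu_0(\Omega)\ge\frac12$. For finite $\beta$ we have $\mu_\beta(\Omega)\le(\delta\beta^{k/2}Z_\beta)^{-1}$. Restricting (16) to the partition formed by $\Omega$ and its complement gives $k\ge-\frac12\ln\mu_\beta(\Omega)-\ln2$. Thus $\beta^{k/2}Z_\beta\le4e^{2k}/\delta$, and $Z_\infty<\infty$ by monotone convergence. Everything above therefore applies to $\beta=\infty$ as well.

**Entropy of a stationary ensemble.** Let $\nu(dx,dp)=q(dx)\nu_x(dp)$ be flow-invariant, with $q$ invariant under $G$ and $D(\nu\|\Lambda)<\infty$. Since $\Lambda$ has Gaussian tails, $\nu$ has finite second moments.

The operator $1-\Sigma_x+\Sigma_x^{1/2}B\Sigma_x^{1/2}$ is positive definite. A Gaussian integral therefore gives

$$
\int e^{(|p|^2-\langle p,Bp\rangle)/2}\,\gamma_x(dp)=\det\big(1+\Sigma_x(B-1)\big)^{-1/2}.
$$

The variational inequality $D(\nu_x\|\gamma_x)\ge\int F\,d\nu_x-\ln\int e^F d\gamma_x$ then yields

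$$
\ln\det\big(1+\Sigma_x(B-1)\big)\le2D(\nu_x\|\gamma_x)+\int\big(\langle p,Bp\rangle-|p|^2\big)\,\nu_x(dp).\tag{17}
$$

Insert (17) into (14), integrate against $q$ and use (15). By the chain rule for relative entropy,

$$
D(q\|\mu)\le2\int D(\nu_x\|\gamma_x)\,q(dx)=2\big[D(\nu\|\Lambda)-D(q\|\mu)\big].
$$

Hence the positions carry at most two thirds of the entropy:

$$
D(q\|\mu)\le\tfrac23\,D(\nu\|\Lambda).\tag{18}
$$

**End of the proof of Theorem 1.** Let $q$ be as in the theorem and put $\nu'=q(dx)\gamma_x(dp)$, so that $D(\nu'\|\Lambda)=D(q\|\mu)$. The measure $\nu=\nu'\mathsf R$ is invariant under the flow and under $G$, and its marginal on $X$ is $q\mathsf S$. Since $\Lambda\mathsf R=\Lambda$, data processing gives $D(\nu\|\Lambda)\le D(q\|\mu)$. Applying (18) to $\nu$ proves (8). Together with (16) this proves (9). ∎

## 5. Random states, gates and tensors

**Entanglement classes.** Let $L$ be a closed subgroup of $U(N)$ and let $r\le N$. Take for $X$ the unit sphere of complex $N\times r$ matrices, with $G=L\times U(r)$ acting from the two sides. Then $X/G$ is the set of density matrices $\rho=AA^\dagger$ of rank at most $r$, modulo conjugation by $L$. By Uhlmann's theorem its metric is the least Bures angle between two classes,

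$$
\min_{V\in L}\ \arccos{\rm Tr}\big|\sqrt\rho\,V\sqrt\sigma\big| .
$$

The walk (2) generates the volume of this metric with error $\varepsilon$ in $O(\ln(N/\varepsilon))$ steps. When $L$ is a local unitary group, this is the Bures prior on entanglement classes, for any number of parties, any local dimensions and any rank. Real matrices modulo rotations give Kendall's shape spaces in the same way.

**Gates and channels.** The step (7) generates the volume of every double coset space $L_1\backslash U(N)/L_2$ with $L_1,L_2$ closed. If both are local unitary groups, the points of this space are the nonlocal classes of gates.

Next let $N=Mr\ge d$, $L_1=1_M\otimes U(r)$ and $L_2=1_d\oplus U(N-d)$. The points are then the channels from dimension $d$ to dimension $M$ with at most $r$ Kraus operators. They carry the metric inherited from their unitary dilations.

**States of small purity.** Let $G$ act unitarily on $\mathbb C^n$, and let $\xi_a$ be an orthonormal basis of $\mathfrak g$. The generalised purity [22] of a vector $z$ is

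$$
P(z)=\sum_a\langle z|i\xi_a|z\rangle^2 .
$$

Suppose that the representation is of *real type*, meaning that it commutes with an antiunitary involution. In a suitable basis the $\xi_a$ are then real antisymmetric matrices, and $G$ acts on $X=\mathbb R^n$. For $z=x+ip$ one finds $\langle z|i\xi_a|z\rangle=2\,p^T\xi_ax$. Thus (6) becomes

$$
\Lambda_\beta\propto\exp\Big(-\frac12|z|^2-\frac\beta8P(z)\Big)\,dz .\tag{19}
$$

The limit $\Lambda_\infty$ is supported on the vectors of zero purity. Drawing $p$ from $\gamma_x$ does not change relative entropy, so Theorem 1 gives the following.

**Corollary 1.** *Let the representation be of real type and let $0\le\beta\le\infty$. Start from a Gaussian vector $z$ of law $\Lambda_0$. Repeat $t$ times: redraw ${\rm Im}\,z$ from $\gamma_{{\rm Re}\,z}$, then multiply $z$ by a uniform phase. After a last redrawing of ${\rm Im}\,z$, the relative entropy of the law of $z$ with respect to $\Lambda_\beta$ is at most $k(2/3)^t$.*

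The bound is uniform in $\beta$, although the quartic potential in (19) is in general not convex.

An even number of qubits under local $SU(2)$ transformations is of real type, the involution being time reversal. There $P=\sum_l[2{\rm Tr}\rho_l^2-({\rm Tr}\rho_l)^2]$ in terms of the one-qubit reductions. For $\beta=\infty$ we obtain random states all of whose qubits are maximally mixed.

Another example is a tuple of operators $Z_1,\dots,Z_d$ on $\mathbb C^{D_1}\otimes\dots\otimes\mathbb C^{D_r}$, under conjugation by local unitaries. The involution is Hermitian conjugation, and

$$
P=\sum_l\Big\|{\rm Tr}_{\ne l}\sum_b[Z_b,Z_b^\dagger]\Big\|_{\rm HS}^2 ,
$$

where ${\rm Tr}_{\ne l}$ is the trace over all factors except the $l$-th. Such a tuple defines a translation-invariant tensor network on an $r$-dimensional lattice. The condition $P=0$ is the minimal canonical form of [23], so the walk generates random tensors directly in that form.

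**Sections of the cross-polytope.** The Abelian case gives a sampler for a classical family of convex bodies.

**Corollary 2.** *Let $E$ be a proper nonzero subspace of $\mathbb R^r$ spanned by rational vectors. The uniform measure on $\{u\in E:\|u\|_1\le1\}$ can be generated with total variation error $\varepsilon$ by solving $O(\ln(r/\varepsilon))$ least squares problems of size at most $2r\times r$.*

**Proof.** Let $G$ be the subtorus of $U(1)^r$ with Lie algebra $E^\perp$, acting on $X=\mathbb C^r=\mathbb R^{2r}$. Put $u_l={\rm Im}(\bar x_lp_l)$. Under $\Lambda_0$ these variables are independent with characteristic function $(1+s^2)^{-1}$, that is, with density $\frac12e^{-|u_l|}$.

The vector $K_x^Tp$ is the projection of $u$ onto $E^\perp$. Letting $\beta\to\infty$ in (6), we see that under $\Lambda_\infty$ the vector $u$ has density proportional to $e^{-\|u\|_1}$ on $E$. If $\tau$ is independent and uniform on $[0,1]$, then $\tau^{1/\dim E}u/\|u\|_1$ is uniform on the section. Now apply (10). ∎

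## 6. Generating function of purity and volume of the orbit space

In this section $G\subset O(n)$ and $X$ is of type (E). We scale the scalar product on $\mathfrak g$ so that $|\xi x|\le|\xi||x|$, which implies $\kappa_1\le|x|^2$. The Hilbert–Schmidt product has this property.

By (6) and (19), $Z_\beta=\mathbb E_{\Lambda_0}e^{-\beta P/8}$ is the generating function of the purity of a Gaussian vector. The constant $Z_\infty$ determines the volume of the orbit space. Integration in polar coordinates gives the first equality in

$$
\frac{(2\pi)^{k/2}Z_\infty}{{\rm vol}(G/G_*)}=\frac{{\rm vol}(S^{n-1}/G)}{{\rm vol}(S^{m-1})}
=\lim_{s\uparrow1}\,(1-s)^m\sum_{l\ge0}s^l\dim\mathbb R[x]^G_l .\tag{20}
$$

Here $\mathbb R[x]_l^G$ is the space of invariant homogeneous polynomials of degree $l$. The second equality follows from Weyl's law for invariant functions; see Lin, Mendes and Radeschi [24]. In the Bures example the invariants are freely generated by $N^2$ quadratic forms, so the ratio is $2^{-N^2}$, in agreement with [2].

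We count arithmetic operations, comparisons, elementary functions and Gaussian draws on real numbers at unit cost.

**Theorem 2.** *Given a basis of $\mathfrak g$ and its scalar product, a randomised algorithm approximates the following quantities to relative error $\varepsilon$, with probability at least $3/4$:*

*(a) $Z_\beta$ for finite $\beta$, at a cost polynomial in $n$, $\ln(2+\beta)$ and $1/\varepsilon$;*

*(b) $Z_\infty$, at a cost polynomial in $n$, $\ell$ and $1/\varepsilon$, where $\ell$ is any given upper bound for $\mathbb E_{\mu_0}\ln(n^k/J^2)$.*

*If $\mathfrak g$ carries the Hilbert–Schmidt product and has a basis of integer matrices with entries at most $b$ in modulus, one may take $\ell=k[2+\ln(n^5b^2)]$.*

**Proof.** (a) We use a product of ratios, as is done for volumes of convex bodies [25]. Put

$$
\beta_0=0,\qquad\beta_1=\min\{\beta,1/(kn)\},\qquad\beta_{i+1}=\min\{\beta,(1+1/k)\beta_i\}.
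$$

This sequence reaches $\beta$ after $I=O(k\ln(2+kn\beta))$ stages. The functions $w_i=(j_{\beta_i}/j_{\beta_{i+1}})^{1/2}$ take values in $[0,1]$, and

$$
\mathbb E_{\mu_{\beta_i}}w_i=Z_{\beta_{i+1}}/Z_{\beta_i}\ge e^{-1/2}.
$$

For $i\ge1$ the inequality holds pointwise, since $w_i\ge(1+1/k)^{-k/2}$. For $i=0$ it follows from Jensen's inequality and $\ln j_{\beta_1}\le\beta_1k|x|^2$.

Estimate each ratio by the mean of $M$ independent samples. As $Z_0=1$, the product of these means has expectation $Z_\beta$. Its relative variance is at most $(1+1/M)^I-1$. By Chebyshev's inequality, $M=O(I/\varepsilon^2)$ samples give relative error $\varepsilon/4$ with probability at least $0.95$. By (10), each exact sample can be replaced by a run of the walk of logarithmic length, with total variation error $0.05/(IM)$. The success probability is then at least $0.9$.

(b) For finite $\beta>0$, the function

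$$
w=\beta^{k/2}J\,j_\beta^{-1/2}=\prod_{i=1}^k\Big(1+\frac1{\beta\kappa_i}\Big)^{-1/2}
$$

takes values in $[0,1]$ and has mean $\beta^{k/2}Z_\beta/Z_\infty$ under $\mu_\infty$. We shall find $\beta$, with $\ln\beta$ polynomial in $n$ and $\ell$, for which this mean exceeds $1/5$. It can then be estimated to relative error $\varepsilon/4$, with probability $0.9$, from $O(\varepsilon^{-2})$ runs of the walk for $\mu_\infty$. Together with (a) this gives $Z_\infty$.

The function $J^2$ is a homogeneous polynomial of degree $2k$. Hence

$$
J^2(x\cos\theta+p\sin\theta)=e^{-2ik\theta}Q(e^{2i\theta})
$$

for a polynomial $Q$ of degree at most $2k$. By Jensen's formula, the mean of $\ln|Q|$ over the unit circle is at least $\ln|Q(1)|-2k\ln2$. So one step of the walk lowers $\mathbb E\ln J^2$ by at most $2k$.

Let $F=\ln(|x|^{2k}/J^2)\ge0$. By (11) we have $\mathbb E\ln|x|^2\le\ln n$ at every step. After $t$ steps, therefore, $\mathbb EF\le\ell+2kt$. Take

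$$
t=\lceil2.5\ln(64k)\rceil,\qquad a=4(\ell+2kt).
$$

Markov's inequality and (10) give $\mu_\infty(F\le a)\ge\frac34-\frac18$. The $\chi^2$ law of $|x|^2$ gives $\mu_\infty(|x|^2\ge\frac1{16})\ge\frac34$. Both events hold with probability at least $\frac38$, and then

$$
\kappa_k\ge J^2/|x|^{2k-2}=|x|^2e^{-F}\ge e^{-a}/16 .
$$

For $\beta=16ke^a$ we obtain $\mathbb E_{\mu_\infty}w\ge\frac38e^{-1/2}>\frac15$, as required. The bound on $\ell$ for integer generators is proved in Appendix B. ∎

When ${\rm vol}(G/G_*)$ is known, Theorem 2 approximates all three expressions in (20). For example, let $G$ be the group of local unitary operators on $(\mathbb C^d)^{\otimes3}$, with $d\ge2$. It has generators with entries $0,\pm1$, its volume follows from that of $SU(d)$, and $G_*$ is trivial by Appendix B. So the volume of the space of entanglement classes of tripartite pure states can be approximated at a cost polynomial in $d$ and $1/\varepsilon$. The same holds for the leading coefficient of the Hilbert series of their local invariants.

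## 7. Concluding remarks

The uniform measure on the quotient of a sphere by any compact group of isometries can be generated in logarithmically many steps of linear algebra. The same is true for double coset spaces of unitary groups. The only information needed about the group is its Lie algebra.

Unlike formula (1), the walk gives approximate samples, and we have not analysed rounding errors. We do not know whether $2/3$ is the best constant in (8). Corollary 1 needs a representation of real type and does not cover nonzero prescribed values of the expectations $\langle z|i\xi_a|z\rangle$. The results on orbit spaces have no restriction of type, since every complex representation is also a real one.

## Appendix A. Two inequalities

**Lemma 1.** *Let $B$ be a positive definite $n\times n$ matrix and $Y$ an invertible one with $\|Y\|\le1$. Let $K$ be a real matrix with $n$ rows, $K'=YBK$ and $\Sigma=(1+\beta KK^T)^{-1}$. For $0\le\beta<\infty$,*

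$$
|\det YB|\left[\frac{\det(1+\beta K^TK)}{\det(1+\beta K'^TK')}\right]^{1/2}\le\det\big(1+\Sigma(B-1)\big).\tag{A.1}
$$

*The inequality also holds for $\beta=\infty$, with the two determinants in brackets replaced by the products of the nonzero eigenvalues of $K^TK$ and $K'^TK'$.*

**Proof.** Put $C=\beta KK^T$ and $\Phi(s)=\det(1+B^sC)$. In a basis where $B={\rm diag}(b_i)$, expansion in principal minors gives

$$
\Phi(s)=\sum_{I\subset\{1,\dots,n\}}\det(C_{II})\prod_{i\in I}b_i^{\,s}.
$$

The coefficients are non-negative, so $\ln\Phi$ is convex. Since $0=\frac13\cdot2+\frac23\cdot(-1)$,

$$
\Phi(0)^3\le\Phi(2)\,\Phi(-1)^2 .\tag{A.2}
$$

Next, $(Y^TY)^{-1}\ge1$ implies

$$
\det(1+\beta K'^TK')=(\det Y)^2\det\big((Y^TY)^{-1}+BCB\big)\ge(\det Y)^2\,\Phi(2).
$$

The left side of (A.1) is thus at most $\det B\,[\Phi(0)/\Phi(2)]^{1/2}$. The right side equals

$$
\frac{\det(B+C)}{\det(1+C)}=\det B\ \frac{\Phi(-1)}{\Phi(0)} .
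$$

Now (A.1) follows from (A.2). The matrices $K$ and $K'$ have the same rank, so the last assertion follows by letting $\beta\to\infty$. ∎

**Lemma 2.** *Let $q$, $y=T(x)$ and $B$ be as in section 4. Let $\nu$ be a flow-invariant probability measure on $TX$ with marginal $q$ and $\mathbb E_\nu|p|^2<\infty$. Then $\langle p,Bp\rangle$ is integrable and (15) holds.*

**Proof.** Let $x_s$ be the trajectory starting from $(x,p)$. The points $x_h$, $x_{-h}$ and $x$ all have law $q$. The terms containing $\varphi$ therefore cancel on average, and

$$
\mathbb E\big[r_x(x_h)+r_x(x_{-h})\big]=\tfrac12\,\mathbb E\big[d^2(x_h,y)+d^2(x_{-h},y)-2d^2(x,y)\big].\tag{A.3}
$$

By (T1), the integrand on the left is non-negative and equals $h^2\langle p,Bp\rangle+o(h^2)$ almost surely. We may thus divide by $h^2$ and apply Fatou's lemma as $h\to0$.

In case (C), inequality (12) with $v=\pm hp$ bounds the right side of (A.3) by $h^2\mathbb E|p|^2$. Hence $\mathbb E\langle p,Bp\rangle\le\mathbb E|p|^2$, which is (15).

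In case (E) we have $\mathbb E|x_{\pm h}|^2=\mathbb E|x|^2$ and $x_h+x_{-h}=2x\cos h$. The right side of (A.3) is then $2(1-\cos h)\,\mathbb E\langle x,y\rangle$. Hence

$$
\mathbb E\langle p,Bp\rangle\le\mathbb E\langle x,y\rangle\le\mathbb E[W(x)+W(y)].
$$

Finally $p=x_{\pi/2}$, so $\mathbb E|p|^2=2\,\mathbb EW(x)$, and (15) follows. ∎

## Appendix B. Auxiliary facts

**The step (7) is an averaging kernel.** The group acts on $H$ by $H\mapsto V_2HV_2^\dagger$, so the step commutes with $G$. The flow $U\mapsto Ue^{isH}$ only shifts the phases $\theta_l$, so the output law is flow-invariant.

For a real polynomial $\chi$, consider the continuous map $(U,H)\mapsto(Ue^{i\chi(H)},H)$. It preserves the product of the Haar and Lebesgue measures, and it fixes both $H$ and $UHU^\dagger$. These two matrices determine $|p|$ and $K_U^Tp$. The map therefore preserves (6), and also the weak limit $\Lambda_\infty$.

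Let $\chi$ have degree $N-1$ and independent centred Gaussian coefficients of variance $\sigma^2$. Its values at the distinct eigenvalues of $H$ form a non-degenerate Gaussian vector. As $\sigma\to\infty$ they converge in law, modulo $2\pi$, to independent uniform phases. By dominated convergence, (7) preserves $\Lambda_\beta$.

**Integer generators.** Let $\eta_a$ be the integer basis, so that $\sum_a|\eta_a|^2\le n^4b^2$. The matrix with columns $\eta_ax$ is $K_xC$ with $\|C\|^2\le n^4b^2$. One of its $k\times k$ minors is a nonzero homogeneous polynomial $Q(x)$ of degree $k$ with integer coefficients, and $Q^2\le(n^4b^2)^kJ^2$.

For a standard Gaussian $x_1$ and any complex $c$,

$$
\mathbb E\ln|x_1-c|\ge\mathbb E\ln|x_1-{\rm Re}\,c|\ge\mathbb E\ln|x_1|>-1 .
$$

Factorise $Q$ as a polynomial in $x_1$ and apply this to each linear factor. Repeat with the leading coefficient as a polynomial in $x_2$, and so on. After $k$ linear factors a nonzero integer remains. Hence $\mathbb E\ln|Q|\ge-k$, and

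$$
\mathbb E_{\mu_0}\ln(n^k/J^2)\le k\,[2+\ln(n^5b^2)] .
$$

**The stabiliser of a tripartite state.** It suffices to find one vector with trivial stabiliser. Take $\psi=\sum_ic_i|iii\rangle+\delta\,\zeta$ with distinct $c_i>0$. Choose $\zeta$ real, with no zero coordinate, so that $c_j\zeta_{ijj}+c_i\zeta_{jii}=0$ for $i\ne j$, and likewise for the other two parties. These conditions involve disjoint pairs of coordinates, so they can all be met.

For small $\delta>0$ the three reductions of $\psi$ have simple spectra and off-diagonal entries of order $\delta^2$. Their eigenbases thus differ from the standard ones by $O(\delta^2)$, and $\psi$ has no zero coordinate in the product eigenbasis. A local unitary fixing $\psi$ is diagonal in that basis, so it is the identity.
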